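# How many Bellman equations does a Pareto set cost?

Claude

*Autonomous unpublished manuscript*

### A memory trade-off for listing the Pareto vertices of two-action multi-objective Markov Decision Processes

**Abstract** The Neighbour Search (NS) algorithm of Dorini and Savić lists the Pareto vertices of a discounted Markov Decision Process (MDP) with $N$ objectives and a positive initial distribution. Each vertex is obtained either by solving a Bellman equation or by inference from stored Q-functions. This paper determines how far inference can replace solving. We consider algorithms that compute exactly with $S$ real registers and unlimited discrete memory, and that reach the transition probabilities only by calling a Bellman solver. For $n$ states, two actions per state, fixed $N\ge2$, and $S$ between a constant multiple of $n$ and $n^2$, the optimal worst-case number of calls is $2^{\,n-\sqrt S+O(\sqrt n)}$. It is therefore exponential with $(1-\varepsilon)n^2$ registers, whereas $n+N$ calls suffice with $n^2+O(n)$ registers. The lower bound holds even if a call returns arbitrary information, and it has a version for words of polynomial length. It rests on a theorem about almost every two-action MDP: among the values of any $2^d\ge16$ policies, at least $(d-4)^2$ are algebraically independent. We also analyse NS itself, assuming that every Pareto vertex lies on an $(N-1)$-dimensional Pareto face. It then solves a Bellman equation for at most a share $2/(N-1)$ of the vertices, and on exponentially large examples this share is at least $1/(N-1)-o(1)$.

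**Keywords** Multi-objective optimization · Markov Decision Process · Neighbour Search · Lower bounds · Algebraic independence

## 1 Introduction

Sequential decisions are often judged by several conflicting criteria. When the system is a finite discounted MDP, the attainable cost vectors form a polytope, and the best compromises are described by its Pareto vertices. Finding or evaluating a policy means solving a Bellman equation, which involves the whole transition law. The vertices may be numerous, so one would like to solve far fewer equations than there are vertices.

The usual exact methods do not achieve this. Optimistic Linear Support (Roijers [2016]) solves at least one scalar MDP per vertex. Li et al. [2024] solve one scalar MDP and then walk along Pareto edges, but they evaluate the neighbouring policies at every vertex. Luo and Pappas [2026] study the corresponding geometry for average costs. With two objectives the number of vertices can already be superpolynomial (Etessami et al. [2008]), and for parametric linear programs it can be exponential (Murty [1980]).

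Dorini and Savić [2009] found a way to skip Bellman equations. Their NS algorithm has two ways of reaching a new vertex. *Direct Neighbour Search* (DNS) solves a Bellman equation. *Cross Neighbour Search* (CNS) applies when the new vertex has two explored neighbours, and it derives the new Q-function from theirs without using the transition law. In their experiments CNS handles up to 99.9% of the vertices, and its share appears to grow both with the number of objectives and with the size of the MDP. This raises two questions. What does CNS guarantee? And how much more could any rule of inference achieve?

The first part of this paper, section 2, answers the first question up to a factor of two, for Pareto sets in which every vertex lies on a face of dimension $N-1$. The second part, section 3, contains the main result. For two-action MDPs, a fixed number of objectives and exact arithmetic, $S$ real registers reduce the worst-case number of Bellman equations from $2^n$ by a factor of about $2^{\sqrt S}$, and by no more. Strehl et al. [2006] call a method *model-free* if its memory is asymptotically smaller than the transition law. Counting memory in real registers, every such method needs $2^{n-o(n)}$ equations in the worst case, whereas a method that stores a model needs at most $n+N$. To our knowledge, no trade-off of this kind was known for Pareto sets.

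The proofs borrow several ideas. Cutting a computation into phases, each of which can produce few outputs, is the method of Borodin and Cook [1982]. Transcendence degree is a classical source of lower bounds (Bürgisser et al. [1997]). Related memory barriers are known for learning parities (Raz [2016]) and for convex optimization (Marsden et al. [2022]).

The closest precedent for our independence theorem is that quadratic polynomials, restricted to any $2^d$ points of a Boolean cube, span a space of dimension at least about $d^2/2$ (Keevash and Sudakov [2005], Ben-Eliezer et al. [2012]; over arbitrary fields, Golovnev et al. [2024]). We use the halving induction familiar from that work. The new ingredient is that the derivatives of an MDP supply two independent functions for each pair of states, which gives the sharp leading term $d^2$. Another relative is the classical fact that all the principal minors of a generic $d\times d$ matrix together have transcendence degree $d^2-d+1$ (see Lin and Sturmfels [2009]). Here arbitrary subfamilies must be treated.

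Section 4 summarises the results and their limits. The proofs are in the Appendix.

### 1.1 Notation and basic definitions

An MDP has states $X=\{1,\dots,n\}$, finite action sets $A(x)$, transition probabilities $p(y|x,a)$ and costs $g(x,a)\in\mathbb R^N$, with $N\ge2$. The discount factor is $\beta\in(0,1)$. Throughout, the initial distribution satisfies $\mu(x)>0$ for all $x$. A *policy* $\varphi$ is always stationary and non-randomised. Its cost-to-go $J$, Q-function $Q$ and performance $V$ are defined by

$$Q(\varphi,x,a)=g(x,a)+\beta\sum_y p(y|x,a)J(\varphi,y),\qquad J(\varphi,x)=Q(\varphi,x,\varphi(x)),\qquad V(\varphi)=\sum_x\mu(x)J(\varphi,x).$$

Lower indices on these vectors denote components. The *reduced cost* is $u(\varphi,x,a)=Q(\varphi,x,a)-J(\varphi,x)$. Let $F(\varphi,x,a)$ be the expected discounted number of uses of the pair $(x,a)$. It is zero if $a\ne\varphi(x)$, and at least $\mu(x)$ otherwise. Telescoping gives the standard identity

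$$V(\psi)-V(\varphi)=\sum_{x,a}F(\psi,x,a)\,u(\varphi,x,a).\tag{1}$$

Let $D$ be the convex hull of the performances, and let $W$ be the set of strictly positive vectors in $\mathbb R^N$ with sum one. The *Pareto faces* are the faces of $D$ that minimise $\langle w,\cdot\rangle$ for some $w\in W$. The set of Pareto vertices is $\mathcal V$. Two of them are *neighbours* if they are joined by a Pareto edge. Logarithms are to base 2, and $t_+=\max(t,0)$.

The following test is essentially contained in Propositions 5–7 of Dorini and Savić [2009].

**Proposition 1** *The point $V(\varphi)$ is a Pareto vertex iff some $w\in W$ satisfies $\langle w,u(\varphi,x,a)\rangle>0$ for all pairs with $u(\varphi,x,a)\neq0$. In that case $V(\psi)=V(\varphi)$ iff $\psi$ uses only pairs with $u(\varphi,x,a)=0$, and all such policies have the same reduced costs.*

**Definition 1** An MDP is *binary* if $A(x)=\{-1,+1\}$ for all $x$. For given $n,N,\beta,\mu$, it is described by the vector $\theta$ of its $2Nn$ costs and its probabilities $p(y|x,a)$ with $y<n$. It is *generic* if the entries of $\theta$ are algebraically independent over the field $\mathbb K=\mathbb Q(\beta,\mu(1),\dots,\mu(n))$.

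Since $\mathbb K$ is countable, almost every binary MDP is generic, in the sense of Lebesgue measure.

## 2 The number of Bellman equations solved by Neighbour Search

### 2.1 The problem

NS starts from a given Pareto vertex and explores the others one at a time. Whenever some unexplored vertex has two explored neighbours, such a vertex is obtained by CNS. Otherwise an arbitrary unexplored neighbour of an explored vertex is obtained by DNS. We want to bound the number of DNS steps.

Repeating an objective increases $N$ without changing the Pareto graph, so a statement about the influence of $N$ needs a hypothesis.

**Definition 2** A Pareto set is *full* if every Pareto vertex lies on a Pareto face of dimension $N-1$.

### 2.2 MDPs in which every policy gives a Pareto vertex

Let $\Omega$ be the set of binary MDPs with positive transition probabilities whose $2^n$ policies give $2^n$ distinct Pareto vertices. The following construction is in the spirit of Murty [1980].

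**Example 1** Put $\kappa=\beta/(2n)$ and $\gamma_x=\frac12(\kappa/8)^{x-1}$. In state 1, let $p(y|1,a)=1/n$ and $g(1,a)=a\,(1,-1)$. In states $x\ge2$, let

$$p(y|x,a)=\frac1n+\frac{a}{2n}\,(\delta_{y,x}-\delta_{y,x-1}),\qquad g(x,a)=-a\,\kappa\gamma_{x-1}\,(1,1),$$

where $\delta$ is the Kronecker symbol. If $N>2$, the remaining costs are zero.

**Proposition 2** *For all $n$, $N\ge2$, $\beta$ and $\mu$, the set $\Omega$ is open and contains Example 1.*

### 2.3 The share of Direct Neighbour Search

**Theorem 1**

*(a) If the Pareto set is full, every run of NS makes at most $2|\mathcal V|/(N-1)$ DNS steps.*

*(b) For all $n\ge1$ and $N\ge2$, there is an MDP with $n+1$ states, $2n+N-1$ state-action pairs and a full Pareto set with $|\mathcal V|=(N-1)2^n$, on which every run of NS makes at least $|\mathcal V|/(N-1)-1$ DNS steps.*

For full Pareto sets, then, the benefit of more objectives seen in the experiments is guaranteed. The benefit of a larger MDP is not.

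## 3 The number of Bellman equations solved by any algorithm

### 3.1 The problem

Theorem 1 concerns one rule of inference. Another rule might combine many Q-functions, evaluate dominated policies, or store quite different quantities. The following model allows all of this.

**Definition 3** An *$S$-register algorithm* has $S$ real registers, unlimited discrete memory, unlimited time and a write-only output. It may add, subtract, multiply, divide and compare. It may use constants from $\mathbb K$ and read the costs $g$ freely. It reaches the transition probabilities only through *calls*, of one of two kinds.

1. A *standard call* names a policy $\varphi$ and an objective $i$, and writes $Q_i(\varphi,\cdot,\cdot)$ into registers. It solves one scalar Bellman equation, with one action per state.
2. An *unrestricted call* may overwrite the registers and the discrete memory with any values, depending in any way on the MDP.

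The algorithm must output every Pareto vertex exactly once, in any order, and halt.

NS fits this model, with $S$ depending on how many Q-functions it stores. Its initialisation and each DNS step count as one unrestricted call. CNS and the exploration of edges need no call.

Our upper bounds use standard calls only. Our exponential lower bounds allow unrestricted calls, so a more powerful solver cannot avoid them.

### 3.2 Algebraic independence of policy values

For each policy, $V_1(\varphi)$ is a rational function of $\theta$ over $\mathbb K$. CNS works because such functions satisfy algebraic relations. The next result limits how many values those relations can determine.

**Theorem 2** *Let $\Phi$ be any non-empty set of policies of a binary MDP. Let $r$ be the rank, over the field of rational functions, of the gradients $\nabla_\theta V_1(\varphi)$, $\varphi\in\Phi$. Then*

$$|\Phi|\le 2^{\sqrt r+4}.$$

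*In a generic binary MDP, at least $(\log|\Phi|-4)_+^2$ of the numbers $V_1(\varphi)$, $\varphi\in\Phi$, are therefore algebraically independent over $\mathbb K$.*

### 3.3 Lower bounds

**Theorem 3** *On every generic binary MDP, the number $T$ of unrestricted calls made by an $S$-register algorithm satisfies*

$$T+1\ \ge\ |\mathcal V|\cdot2^{-\sqrt{S+2Nn}-4}.\tag{2}$$

*In particular, $T+1\ge2^{\,n-\sqrt{S+2Nn}-4}$ on almost every MDP in $\Omega$. On almost every MDP in $\Omega$, an algorithm with standard calls needs at least $n/2-N-4$ of them, however many registers it has.*

The exponential bound persists in finite precision, without any restriction to arithmetic operations.

**Proposition 3** *Fix $N\ge2$ and a rational $\beta$, and let $\mu$ be uniform. There is a polynomial $B_0(n)$ for which the following holds whenever $B\ge B_0(n)$.*

*Consider a deterministic algorithm whose entire state, at the start and just after each call, is a string of $SB$ bits. It learns about the MDP only through calls, which may overwrite this string arbitrarily. Suppose that on every MDP in $\Omega$ it outputs $2^n$ numbers that approximate, in some order and within $2^{-B}$, the first coordinates of the Pareto vertices. Then on some MDP in $\Omega$ it makes at least $2^{\,n-\sqrt S-4}-1$ calls.*

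### 3.4 The algorithm

To match Theorem 3, we extend CNS from two stored Q-functions to the linear span of all previous answers. Asking only when the answer is not determined by that span is a familiar device in learning (Li et al. [2008]). We store the span, restricted to a few states, as a tableau.

**Proposition 4** *Consider any MDP with $m$ state-action pairs, a set $Y$ of $d$ states, and fixed actions outside $Y$. Put $q=N+1+\sum_{x\in Y}|A(x)|$. For any sequence of policies $\varphi$ that use the fixed actions, one can compute $V(\varphi)$ and all $u(\varphi,x,a)$ with $x\in Y$, using $q^2/4+O(Nm)$ registers and at most $d+N$ standard calls in total.*

Taking $Y=X$ and applying Proposition 1 gives the following.

**Corollary 1** *The Pareto vertices of any MDP can be listed with at most $n+N$ standard calls. For binary MDPs and fixed $N$, this takes $n^2+O(n)$ registers.*

With less memory, the policies are processed in groups of $2^d$. Helly's theorem allows the test of Proposition 1 to be carried out on $N$ states at a time.

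**Algorithm 1**

**Input:** A binary MDP and an integer $d$ with $N\le d\le n$.

**Step 0** List all policies in the discrete memory.

**Step 1** For every set $Z$ of $N$ states, choose a set $Y\supseteq Z$ of $d$ states. For every choice of actions outside $Y$, start a new tableau (Proposition 4) and apply Step 2 to the $2^d$ policies that use these actions.

**Step 2** Write $u^x=u(\varphi,x,-\varphi(x))$. Delete $\varphi$ from the list if no $w\in W$ has $\langle w,u^x\rangle>0$ for all $x\in Z$ with $u^x\ne0$. Also delete it if $u^x=0$ and $\varphi(x)=+1$ for some $x\in Z$.

**Step 3** Choose any set $Y$ of $d$ states. For every choice of actions outside $Y$, start a new tableau and output $V(\varphi)$ for the surviving policies that use these actions.

**Output:** $\mathcal V$.

Let $T^*(n,S)$ be the least worst-case number of calls with which an $S$-register algorithm handles all binary MDPs with $n$ states, generic or not.

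**Theorem 4** *Fix $N\ge2$. There is a constant $c$ such that, for all $\beta$ and $\mu$, for $cn\le S\le n^2$, and for either kind of call,*

$$\log\big(T^*(n,S)+1\big)=n-\sqrt S+O\!\left(\frac n{\sqrt S}+\log n\right).$$

*The upper bound is attained by Algorithm 1.*

| Real registers $S$ | Worst-case number of standard calls |
|---|---|
| at least $cn$, and $o(n^2)$ | $2^{\,n-o(n)}$ |
| $\sigma n^2$, with $0<\sigma<1$ fixed | $2^{(1-\sqrt\sigma)n+O(\log n)}$ |
| at least $n^2+cn$ | between $n/2-N-4$ and $n+N$ |

**Table 1** Bellman equations needed to list the Pareto vertices of binary MDPs, for fixed $N$ and a suitable constant $c$.

## 4 Summary and Conclusions

On full Pareto sets, CNS leaves at most a share $2/(N-1)$ of the vertices to DNS, and this is asymptotically tight within a factor of two. For binary MDPs with a fixed number of objectives, the best method with $S$ real registers makes $2^{\,n-\sqrt S+O(\sqrt n)}$ calls in the worst case, for $cn\le S\le n^2$. No refinement of CNS within this model can avoid exponentially many Bellman equations unless it stores $(1-o(1))n^2$ numbers. With $n^2+O(n)$ numbers, linearly many equations suffice.

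These results count Bellman equations, not running time. Algorithm 1 uses exponential discrete memory, and its purpose is to show that the lower bound is sharp in the model. If discrete memory is also limited, the lower bounds remain valid, but we do not claim that they are sharp. Finally, they concern exact or high-precision listing, and they do not restrict coarse approximation of the Pareto set.

## A Proofs

**Proof (Proposition 1)** Suppose that $w$ exists. By (1), $\langle w,V(\psi)-V(\varphi)\rangle\ge0$, with equality iff $\psi$ uses only pairs with $u(\varphi,x,a)=0$. In the case of equality, $J(\varphi,\cdot)$ solves the equations that define $J(\psi,\cdot)$, so the two policies have the same $J$, $u$ and $V$. Hence $V(\varphi)$ is the unique minimiser of $\langle w,\cdot\rangle$ on $D$, and the second assertion also follows.

Conversely, a Pareto vertex $V(\varphi)$ is the unique minimiser for some $w\in W$. Suppose that $u(\varphi,x,a)\neq0$, and obtain $\psi$ from $\varphi$ by switching to $a$ in state $x$. By (1), $V(\psi)-V(\varphi)$ is a positive multiple of $u(\varphi,x,a)$. Thus $\langle w,u(\varphi,x,a)\rangle>0$. ∎

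**Proof (Proposition 2)** By Proposition 1, an MDP with positive transition probabilities is in $\Omega$ iff each $\varphi$ has a $w\in W$ with $\langle w,u(\varphi,x,-\varphi(x))\rangle>0$ for all $x$. This is an open condition.

Fix a policy $\varphi$ of Example 1. Define $z_n,\dots,z_1$, where $z_x$ has sign $-\varphi(x)$, by

$$|z_n|=\gamma_n,\qquad |z_{x-1}|=\gamma_{x-1}+|z_x|+z_x/\kappa.\tag{3}$$

If $|z_x|\le\frac32\gamma_x$, then $\kappa<\frac12$ gives $\big||z_x|+z_x/\kappa\big|\le\frac94\gamma_x/\kappa<\frac12\gamma_{x-1}$. By induction the definition is consistent, and $\frac12\gamma_x\le|z_x|\le\frac32\gamma_x$. In particular $\lambda=(1+z_1)/2$ lies in $(0,1)$.

Give the first two objectives the weights $\lambda$ and $1-\lambda$. Put

$$\bar v=-\frac{1}{n(1-\beta)}\sum_x|z_x|,\qquad v(x)=\beta\bar v-|z_x|,$$

so that $\bar v$ is the mean of $v$. For $x\ge2$, the weighted cost of $(x,a)$ plus $\beta\sum_yp(y|x,a)v(y)$ equals

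$$\beta\bar v+a\kappa\big(-\gamma_{x-1}-|z_x|+|z_{x-1}|\big)=\beta\bar v+az_x,$$

by (3). For $x=1$ it equals $\beta\bar v+a(2\lambda-1)=\beta\bar v+az_1$. This is $v(x)$ for $a=\varphi(x)$, and $v(x)+2|z_x|$ for the other action. So $v$ is the weighted cost-to-go of $\varphi$. With $w=(\lambda,1-\lambda,1,\dots,1)/(N-1)\in W$ we obtain

$$\langle w,u(\varphi,x,-\varphi(x))\rangle\ge\gamma_n/(N-1)>0\quad\text{for all }x.\tag{4}$$

∎

**Proof (Theorem 1)** *Part a.* Let $T$ be the number of DNS steps. We count the pairs $(s,s')$ in which $s$ is found by DNS and $s'$ is a neighbour of $s$ explored later.

Every vertex has at least $N-1$ neighbours, and a vertex found by DNS has exactly one earlier neighbour. So there are at least $(N-2)T$ pairs.

Once $s'$ has two explored neighbours, no DNS step occurs until $s'$ is explored. Hence each $s'$ is the second member of at most two pairs, and of at most one if it is itself found by DNS. Therefore $(N-2)T\le2(|\mathcal V|-T)+T$, which is the claim.

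*Part b.* Take Example 1 with two objectives, and replace each cost $(g_1,g_2)$ by $(g_1,g_2,\dots,g_2)\in\mathbb R^N$. Add an absorbing state, unreachable from the others, with $N-1$ actions of costs $-e^2,\dots,-e^N$, where the $e^i$ are unit vectors. Then $D$ is a Minkowski sum $D'+\Delta$. The Pareto set of $D'$ is a path with $2^n$ vertices, and $\Delta$ is a simplex with $N-1$ vertices.

The face of $D'$ that minimises $\langle w,\cdot\rangle$ depends only on $w_1$. The minimising face of $\Delta$ depends only on which of $w_2,\dots,w_N$ are largest. These can be chosen independently, so the Pareto faces of $D$ are all the sums of a face of the path and a face of $\Delta$. The first coordinate varies along each edge of the path and is constant on $\Delta$, so each such sum is a product. The Pareto set is therefore full. Its graph consists of $2^n$ complete graphs on $N-1$ vertices, called layers, with a perfect matching between consecutive layers.

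The explored vertices always form a connected set, so the layers they meet form an interval. The first vertex explored in a new layer thus has only one explored neighbour, and it is found by DNS. This happens $2^n-1$ times. ∎

**Proof (Theorem 2)** *Step 1: functions in the column space.* Restrict $\theta$ to the coordinate subspace on which state $n$ is absorbing and has zero cost under both actions. The denominators of the values do not vanish identically there, and the restriction cannot increase the rank. The action in state $n$ becomes irrelevant. Forgetting it leaves at least $|\Phi|/2$ distinct policies on the states $1,\dots,n-1$. It is therefore enough to show that any $k$ such policies give rank at least $(\log k-3)_+^2$.

We work over the field of rational functions in the remaining parameters, and regard each column of the Jacobian as a function of $\varphi$. Since $J_1(\varphi,n)=0$, for $x,y<n$ we have

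$$\frac{\partial V_1(\varphi)}{\partial g_1(x,a)}=F(\varphi,x,a),\qquad\frac{\partial V_1(\varphi)}{\partial p(y|x,a)}=\beta\,F(\varphi,x,a)\,J_1(\varphi,y).$$

For a pair $\ell=(x,a)$ with $x<n$, define

$$f_\ell(\varphi)=F(\varphi,x,a),\qquad h_\ell(\varphi)=u_1(\varphi,x,-a).$$

Each $h_\ell$ is a linear combination of the constant function and the functions $J_1(\cdot,y)$, with coefficients independent of $\varphi$. Hence the column space contains all the products $f_\ell h_{\ell'}$.

If $\varphi$ does not use $\ell$, then $f_\ell(\varphi)=h_\ell(\varphi)=0$. If it does, both are non-zero rational functions. Indeed, $f_\ell(\varphi)\ge\mu(x)$ on every MDP, and the variable $g_1(x,-a)$ occurs in $h_\ell(\varphi)$ only as an additive term.

*Step 2: two functions for each pair of states.* Let $\ell=(x,a)$ and $\ell'=(y,b)$ with $x\ne y$, and let the distinct policies $\varphi,\psi$ both use $\ell$ and $\ell'$. We claim that $f_\ell h_{\ell'}$ and $f_{\ell'}h_\ell$ are linearly independent on $\{\varphi,\psi\}$.

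It suffices to find one MDP on which their $2\times2$ determinant is non-zero. Choose a state $z$ with $\varphi(z)\ne\psi(z)$, so that $z\notin\{x,y\}$. Let $\ell$ lead to $z$, and let every other pair lead to state $n$. Give first cost 1 to the pairs $(x,-a)$, $(y,-b)$ and $(z,\varphi(z))$, and 0 to all others.

Under both policies, $f_\ell=\mu(x)$, $f_{\ell'}=\mu(y)$ and $h_{\ell'}=1$. On the other hand, $h_\ell(\varphi)=1-\beta$ and $h_\ell(\psi)=1$. The determinant is $\beta\mu(x)\mu(y)\ne0$.

*Step 3: policies with a common pair.* Let $\Psi$ consist of $j\ge1$ policies that all use $\ell$. Let $\sigma(\Psi)$ be the dimension of the span, on $\Psi$, of the functions $f_\ell h_{\ell'}$ and $f_{\ell'}h_\ell$ for all $\ell'$. We claim that

$$\sigma(\Psi)\ge\max\{1,\ 2\log j-1\}.\tag{5}$$

The function $f_\ell h_\ell$ gives $\sigma(\Psi)\ge1$. If $j\ge2$, choose a state in which the policies disagree, and let $\ell'$ be its less used pair. It is used by $j_1$ policies, where $1\le j_1\le j/2$. Let $\Psi_0$ be the set of the others. Both $f_\ell h_{\ell'}$ and $f_{\ell'}h_\ell$ vanish on $\Psi_0$, so Steps 1 and 2 give

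$$\sigma(\Psi)\ge\sigma(\Psi_0)+\min\{2,j_1\}.$$

For $j\le3$ this yields $\sigma(\Psi)\ge j$, which implies (5). For $j\ge4$ we use induction. If $j_1\ge2$, then $\sigma(\Psi)\ge2\log(j/2)+1=2\log j-1$. If $j_1=1$, then $\sigma(\Psi)\ge2\log(j-1)\ge2\log j-1$, because $(j/(j-1))^2<2$.

*Step 4: arbitrary sets.* Let $\Phi$ now consist of $k$ policies on the states $1,\dots,n-1$, and let $\tau(\Phi)$ be the dimension of the span of all products $f_\ell h_{\ell'}$ on $\Phi$. We prove by induction that $\tau(\Phi)\ge(\log k-3)_+^2$.

This is trivial for $k\le8$, so let $t=\log k-3>0$. Choose a pair $\ell$ such that the set $\Psi$ of policies of $\Phi$ using it has size $j$, with $1\le j\le k/2$. The functions in Step 3 vanish outside $\Psi$. Hence

$$\tau(\Phi)\ge\tau(\Phi\setminus\Psi)+\sigma(\Psi).$$

We have $-\log(1-s)\le2s$ for $0\le s\le\frac12$, and the function $s\mapsto s_+^2$ is convex. The induction hypothesis therefore gives

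$$\tau(\Phi\setminus\Psi)\ge(t-2j/k)_+^2\ge t^2-4tj/k.$$

It remains to check that $\sigma(\Psi)\ge4tj/k$. For $j\le2$, we have $4tj/k\le t/2^t<1$. For $2\le j\le k/2$, consider the concave function $j\mapsto2\log j-1-4tj/k$. It is positive at $j=2$ and equals 3 at $j=k/2$, so (5) suffices. This proves the bound on the rank.

Finally, in characteristic zero, rational functions with linearly independent gradients are algebraically independent. Their values at a generic $\theta$ are then algebraically independent over $\mathbb K$. ∎

**Proof (Theorem 3)** The calls divide a run into $T+1$ phases. Every number output during a phase lies in the field generated over $\mathbb K$ by the $2Nn$ costs and the $S$ register contents at the start of that phase. This field has transcendence degree at most $S+2Nn$, wherever the register contents came from.

Distinct Pareto vertices are performances of distinct policies. By Theorem 2, a phase outputs the first coordinates of at most $2^{\sqrt{S+2Nn}+4}$ vertices. This proves (2), and on $\Omega$ we have $|\mathcal V|=2^n$.

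With standard calls, all outputs lie in the field generated by the costs and the $2nT$ numbers returned. For a generic MDP in $\Omega$, Theorem 2 gives $(n-4)_+^2\le2n(N+T)$. Hence $T\ge n/2-N-4$. ∎

**Proof (Proposition 3)** We may assume $S<n^2$. Put $r=S+1$, and call an $r$-tuple of policies *independent* if the gradients of its values $V_1$ are linearly independent over the rational functions. For each of these at most $2^{nr}$ tuples, select $r$ coordinates of $\theta$ whose Jacobian minor is not identically zero. Let $H$ be the map that replaces these coordinates by the $r$ values and keeps the others. Its Jacobian determinant is the selected minor.

We first find a cube $\Gamma\subset\Omega$ of side $\rho$, and a number $C$, such that $\log(C/\rho)\le\mathrm{poly}(n)$ and every such map satisfies

$$\|\theta-\theta'\|_\infty\le C\,\|H(\theta)-H(\theta')\|_\infty\qquad(\theta,\theta'\in\Gamma).\tag{6}$$

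For a stochastic matrix $P$ we have $\|(I-\beta P)^{-1}\|_\infty\le1/(1-\beta)$. So on MDPs with costs in $[-2,2]$, the first and second derivatives of $V$ and $u$ are polynomially bounded. By (4), $\Omega$ then contains a cube of side $2^{-\mathrm{poly}(n)}$ around Example 1.

Each selected minor is a quotient of integer polynomials whose degrees and coefficient lengths are polynomial in $n$, with a denominator that does not vanish on MDPs. The product of the numerators is non-zero and has degree at most $2^{\mathrm{poly}(n)}$. It cannot vanish on a grid that has more points per axis than this degree. So the middle half of the cube contains a dyadic point $\theta^0$, of polynomial length, at which no selected minor vanishes.

At $\theta^0$ these minors are rationals of polynomial length, and hence at least $2^{-\mathrm{poly}(n)}$ in absolute value. The inverse Jacobians of the maps $H$ at $\theta^0$ thus have norm at most $C/2$, for some $C=2^{\mathrm{poly}(n)}$. On a cube $\Gamma$ of side $\rho=2^{-\mathrm{poly}(n)}$ around $\theta^0$, the Jacobians differ from those at $\theta^0$ by at most $1/C$ in norm. This gives (6).

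Prescribe $r$ numbers and an independent tuple. By (6) and Fubini's theorem, the values of the tuple lie within $2^{-B}$ of these numbers on at most a fraction $(2C\,2^{-B}/\rho)^r$ of $\Gamma$.

Suppose that $T+1<2^{\,n-\sqrt S-4}$ on every MDP in $\Gamma$. Each run then has a phase that outputs more than $2^{\sqrt S+4}$ numbers. By Theorem 2, some $r$ of them approximate the values of an independent tuple. The output of a phase is determined by one of at most $2^{SB}$ states, and it has at most $2^n$ entries. Summing over the state, the $r$ entries and the tuple gives

$$1\le2^{SB}\,2^{2nr}\,(2C\,2^{-B}/\rho)^r=2^{-B}\,(2^{2n+1}C/\rho)^r.$$

This fails once $B>r\,(2n+1+\log(C/\rho))$, and the right-hand side is bounded by a polynomial in $n$. ∎

**Proof (Proposition 4)** For $(w,v)\in\mathbb R^N\times\mathbb R^n$, put

$$\eta(x,a)=\langle g(x,a),w\rangle+\beta\sum_yp(y|x,a)v(y)-v(x).$$

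Consider the vectors $(w,v)$ for which $\eta$ vanishes at the fixed pairs. They form a linear space of dimension $N+d$, because $w$ and the restriction of $v$ to $Y$ determine the rest of $v$. The *record* of such a vector is

$$\big(w,\ \langle\mu,v\rangle,\ (\eta(x,a))_{x\in Y,\,a\in A(x)}\big)\in\mathbb R^q.$$

The records form a linear space of dimension at most $N+d$.

Given $\varphi$ and $i$, exactly one record has $w=e^i$ and $\eta(x,\varphi(x))=0$ for all $x\in Y$. It comes from $v=J_i(\varphi,\cdot)$, and its other entries are $V_i(\varphi)$ and the $u_i(\varphi,x,a)$.

Keep the span $L$ of the records obtained so far. If $L$ contains a vector with the prescribed entries, that vector is the answer. Otherwise make a standard call, form the record, and add it to $L$. Each call increases $\dim L$, so there are at most $N+d$ calls.

If $\dim L=r$, store $L$ as a tableau that expresses $q-r$ coordinates in terms of $r$ independent ones. It has $r(q-r)\le q^2/4$ entries. To look for a vector with prescribed entries, use exchange steps to make as many prescribed coordinates independent as possible. The other prescribed coordinates then depend on these alone, and a substitution decides the question. Adding a vector takes one elimination step. All these operations are done in place, with $O(q)$ further registers. ∎

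**Proof (Theorem 4)** The lower bound follows from Proposition 2, Theorem 3 and the inequality $\sqrt{S+2Nn}\le\sqrt S+Nn/\sqrt S$.

For the upper bound, fix a policy $\varphi$. For each state $x$, let $W_x=\{w\in W:\langle w,u^x\rangle>0\}$ if $u^x\ne0$, and $W_x=W$ otherwise. These are convex subsets of an affine space of dimension $N-1$. By Helly's theorem, they have a common point iff every $N$ of them do. By Proposition 1, the first test in Step 2 therefore deletes exactly the policies whose performance is not a Pareto vertex.

Again by Proposition 1, the policies that generate a given Pareto vertex are obtained by choosing the action freely in the states with $u^x=0$. The second test keeps exactly one of them. Hence Algorithm 1 is correct.

Each test involves a bounded number of linear inequalities in $N$ variables, so it needs a bounded number of registers. Only one tableau is stored at a time, with $q=2d+N+1$. By Proposition 4, the algorithm uses at most $d^2+c_1n$ registers, where $c_1$ depends only on $N$, and it makes at most

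$$\Big(\binom nN+1\Big)(d+N)\,2^{\,n-d}$$

standard calls. Take $c=c_1+N^2$ and $d=\lfloor\sqrt{S-c_1n}\rfloor$. Then $N\le d\le n$ and $d\ge\sqrt S-c_1n/\sqrt S-1$, which gives the upper bound. ∎
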